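# A SHORT PROOF OF THE GLUSHCHENKO–LASTOCHKIN–PETROV STABILITY ESTIMATES FOR ADAPTIVE CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive law of Glushchenko, Lastochkin and Petrov is considered for a Hurwitz error model and a scalar regressor that stays positive after an excitation interval. Their stability theorem is derived from one scalar inequality and one integration by parts, without the Kalman–Yakubovich–Popov lemma or a Lyapunov function. The proof gives monotone parameter errors, a bounded augmented error and a decay rate no smaller than the original one. Convergence is exponential whenever the constant term $\gamma_1$ of the adaptive gain is positive. The original wording also admits $\gamma_1=0$, where convergence can fail. In that case, for a nonzero initial parameter error, exponential convergence is shown to hold exactly when the squared norm of the control regressor has a positive lower time average.

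## 1. Introduction

Many problems of model reference adaptive control lead to the error equation

$$\dot e_{ref}=A_{ref}e_{ref}+B\tilde\theta^T\omega, \tag{1.1}$$

where $e_{ref}\in R^n$ is the tracking error, $A_{ref}$ is a Hurwitz matrix, $B\in R^n$, $\omega\in R^m$ is the control regressor, and $\tilde\theta=\hat\theta-\theta$ is the deviation of the controller parameters from their constant ideal values. Under output feedback, only $\varepsilon=c^Te_{ref}$ is measured. In both settings the aim is to drive the augmented error $\xi=[e_{ref}^T\ \ \tilde\theta^T]^T$ to zero.

Classical gradient laws do this exponentially under persistent excitation [1]. Glushchenko, Lastochkin and Petrov [2] proposed a law that relies on finite excitation and uses neither $e_{ref}$ nor $B$. Their proof obtains a matrix $P$ from the Kalman–Yakubovich–Popov (KYP) lemma, differentiates a quadratic form in $\xi$, completes a square, and solves separate differential inequalities on two time intervals.

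The theorem is applied to pole placement in [3], and its proof is carried over to multi-input plants in [4]. The shortest version known to the present author is in [5]. It treats the initial interval by excluding finite escape, but retains the KYP lemma, the quadratic form and the completion of the square.

The proof given here rests on one observation: the input of (1.1) is bounded by a constant multiple of $p-\dot p$, where $p=\|\tilde\theta\|$. It has the following properties.

1) It involves no matrix equation, Lyapunov function or controllability assumption.
2) A single estimate gives both boundedness and the decay rate, with no bound on the growth of $\omega$.
3) The same estimate determines exactly when convergence is exponential. This settles the boundary case $\gamma_1=0$, in which the wording of [2] needs a correction.

Some ingredients are borrowed. The monotonicity argument is that of [2] and goes back to dynamic regressor extension and mixing [6]. Analyzing the estimator first and then passing its error through a stable system is the idea of modular design [7]. Bounding $\tilde\theta^T\omega$ by the decrease of the parameter error is familiar, in squared form, from gradient estimators [1].

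Section 2 states the theorem and compares it with the original. Section 3 shows by examples why its decay clause needs qualifications. All proofs are in the Appendix.

One definition and one standard fact are needed. Vector norms are Euclidean and matrix norms are induced.

**Definition 1.** *A scalar signal $\Delta$ is finitely exciting on $[t_r^+;t_e]$, written $\Delta\in\mathrm{FE}$, if $\int_{t_r^+}^{t_e}\Delta^2(\tau)\,d\tau>0$.*

Let $a_{ref}>0$ be the distance from the spectrum of $A_{ref}$ to the imaginary axis. By the Jordan form, for each $a\in(0;a_{ref})$ there is a constant $M$ such that

$$\|e^{A_{ref}t}\|\le Me^{-at},\qquad t\ge0. \tag{1.2}$$

## 2. Main result

Following [2], suppose that a regression

$$\Upsilon=\Omega\theta \tag{2.1}$$

is available, in which the scalar $\Omega$ is generated from a signal $\Delta$. Since $\lambda_{\max}(\omega\omega^T)=\|\omega\|^2$, the adaptive law of [2] reads

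$$\dot{\hat\theta}=-\gamma\Omega(\Omega\hat\theta-\Upsilon)=-\gamma\Omega^2\tilde\theta,\qquad
\gamma=\begin{cases}1,&\Omega=0,\\[1mm] \dfrac{\gamma_0\|\omega\|^2+\gamma_1}{\Omega^2},&\Omega\ne0.\end{cases} \tag{2.2}$$

All signals are taken along a solution of (1.1), (2.2) on $[0;\infty)$, so $\omega$ and $\Omega$ may depend on the state. Solutions are understood in the usual sense: $\xi$ is locally absolutely continuous, $\omega$ is locally square integrable, $\Omega$ is Lebesgue measurable, and the equations hold almost everywhere.

**Theorem.** *Let $\Delta\in\mathrm{FE}$ on $[t_r^+;t_e]$, and suppose that*

a) *$\Omega$ is bounded and nonnegative for $t\ge t_r^+$;*

b) *$0<\Omega_{LB}\le\Omega(t)\le\Omega_{UB}$ for $t\ge t_e$.*

*Let $\gamma_0>0$, $\gamma_1\ge0$, and put*

$$\nu=\gamma_0\inf_{t\ge t_e}\|\omega(t)\|^2+\gamma_1. \tag{2.3}$$

*Then, under the law (2.2):*

1) *$|\tilde\theta_i(t_a)|\le|\tilde\theta_i(t_b)|$ for all $i$ and all $t_a\ge t_b$;*

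2) *$\xi\in L_\infty$;*

3) *for every $\rho\in[0;\nu]$ with $\rho<a_{ref}$,*

$$\|\xi(t)\|\le Ce^{-\rho(t-t_e)}\|\xi(t_e)\|,\qquad t\ge t_e, \tag{2.4}$$

*where $C$ depends only on $A_{ref}$, $B$, $\gamma_0$ and $\rho$. In particular, $\xi$ converges to zero exponentially if $\nu>0$, and hence for every $\gamma_1>0$.*

The Appendix opens with the proof.

Thus an exponentially convergent law of the form (2.2) always exists, as asserted in [2]. Its guaranteed rate is linear in $\gamma_0$ and $\gamma_1$ up to the limit set by the reference model. The condition $\gamma_0\ge1$ of [2] is relaxed to $\gamma_0>0$. The output $\varepsilon=c^Te_{ref}$ is covered as well, because (2.4) bounds the whole of $e_{ref}$.

**Remark 1.** *Of the hypotheses on $\Delta$ and $\Omega$, the proof uses only that $\Omega(t)\neq0$ for $t\ge t_e$. It also applies unchanged to matrices $B$ and $\tilde\theta$, as in [4], if the Frobenius norm is used for $\tilde\theta$.*

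**Remark 2.** *Taking the solution on $[0;\infty)$ does not conceal a finite escape. If it is given only on $[0;T)$ with $T>t_e$, the same proof bounds $\xi$ there by a constant independent of $T$. Clause 1 holds on any interval of existence. Hence, in the state and output feedback schemes of [2], the plant and the controller filters form a linear system with bounded coefficients. For a locally bounded reference, their states cannot escape in finite time, either before or after $t_e$.*

### 2.1. Comparison with the original rate

The third clause of the theorem in [2] describes the rate in words. Its quantitative meaning is given by formulas (A13)–(A16) of that paper. With time counted from $t_e$, the rate obtained there for $\|\xi\|$ is

$$\rho_*=\min\left\{\frac{\mu\lambda_{\min}(P)}{2\lambda_{\max}(P)};\ \kappa+\gamma_1\right\}. \tag{2.5}$$

Here $\gamma_0\ge1$, the pair $(A_{ref},B)$ is controllable, and $P=P^T>0$, $q\in R^n$, $\mu>0$, $\kappa\ge0$ satisfy

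$$A_{ref}^TP+PA_{ref}=-qq^T-\mu P,\qquad PB=q, \tag{2.6}$$

$$\omega\omega^T-\gamma_0\|\omega\|^2I\le-\kappa I\quad\text{for } t\ge t_e. \tag{2.7}$$

**Proposition 1.** *Under these conditions $\rho_*\le\nu$ and $\rho_*<a_{ref}$. Hence (2.4) holds with $\rho=\rho_*$.*

So the shorter proof loses nothing in the rate. Proposition 1 serves only for this comparison and is not used to prove the Theorem.

### 2.2. The case $\gamma_1=0$

If $\gamma_1=0$, both $\rho_*$ and $\nu$ can vanish. Exponential convergence is then decided by the averaged gain

$$\bar\nu=\gamma_0\liminf_{t\to\infty}\frac1t\int_{t_e}^t\|\omega(\tau)\|^2d\tau+\gamma_1\in[0;\infty]. \tag{2.8}$$

**Proposition 2.** *Let the hypotheses of the Theorem hold and let $\tilde\theta(0)\ne0$. Then $\|\xi(t)\|=O(e^{-\rho t})$ for every $\rho$ with $0\le\rho<\min\{\bar\nu;a_{ref}\}$, and for no $\rho>\bar\nu$. In particular, $\xi$ converges to zero exponentially if and only if $\bar\nu>0$.*

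If $\tilde\theta(0)=0$, then $\tilde\theta\equiv0$ and exponential convergence follows from (1.2). Therefore the exponential convergence claimed in [2] is established in every case in which it holds. For example, if $\omega$ contains a sinusoidal reference signal, then $\bar\nu>0$ even for $\gamma_0=1$, $\gamma_1=0$, whereas (2.5) gives $\rho_*=0$.

## 3. Examples

Clause 3 has two qualifications: the guaranteed rate may vanish when $\gamma_1=0$, and it is limited by $a_{ref}$. Both are present in (2.5), though not in the wording of the theorem in [2]. Neither can be dropped.

### 3.1. Scalar error model

Take $n=m=1$, $t_r^+=0$, $t_e=1$ and

$$A_{ref}=-1,\quad B=1,\quad \omega=\Delta=e^{-t},\quad \Omega=\int_0^te^{-\tau}\Delta^2(\tau)\,d\tau=\frac{1-e^{-3t}}{3}. \tag{3.1}$$

This $\Omega$ is produced by the filter (2.1.20) of [2], and all hypotheses hold. For $\gamma_1=0$ and any $\gamma_0>0$,

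$$\tilde\theta(t)=\exp\left(-\frac{\gamma_0}{2}\left(1-e^{-2t}\right)\right)\tilde\theta(0)\ \longrightarrow\ e^{-\gamma_0/2}\,\tilde\theta(0). \tag{3.2}$$

So $\xi$ does not tend to zero when $\tilde\theta(0)\neq0$.

If instead $\tilde\theta(0)=0$ and $e_{ref}(0)=1$, then $\|\xi(t)\|=e^{-t}$ for all $\gamma_0$ and $\gamma_1$. No choice of gains guarantees a rate above $a_{ref}=1$.

### 3.2. State feedback stabilization

Exponential convergence can also fail in closed loop. Under state feedback, $\omega=[(x_{ref}+e_{ref})^T\ \ r]^T$, where $\dot x_{ref}=A_{ref}x_{ref}+B_{ref}r$. Suppose that the hypotheses of the Theorem hold with $r=e^{-t}$, $\gamma_1=0$ and $\tilde\theta(0)\ne0$. These three settings are those of the stabilization experiment in [2, Section 3.1].

If $\xi$ decayed exponentially, then so would $\omega$. This would give $\bar\nu=0$, contradicting Proposition 2. Thus convergence in this mode is not exponential, however small the error becomes during a simulation. Any $\gamma_1>0$ restores it.

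## 4. Conclusion

The stability estimates of [2] were obtained by bounding the input of the error model through the norm of the parameter error and its derivative. Under conditions a) and b), monotonicity and boundedness hold for all $\gamma_0>0$, $\gamma_1\ge0$, and convergence is exponential for all $\gamma_1>0$. For $\gamma_1=0$ and a nonzero initial parameter error, it is exponential exactly when the averaged gain (2.8) is positive.

## Appendix

**Proof of Theorem.** Put $g=\gamma\Omega^2\ge0$ and $p=\|\tilde\theta\|$. The law (2.2) is $\dot{\tilde\theta}=-g\tilde\theta$, so

$$\tilde\theta(t_a)=\exp\left(-\int_{t_b}^{t_a}g(\tau)\,d\tau\right)\tilde\theta(t_b). \tag{A1}$$

This proves clause 1 and shows that $\dot p=-gp$.

The continuous function $\xi$ is bounded on $[0;t_e]$, so clause 2 follows from clause 3 with $\rho=0$. To prove clause 3, move the time origin to $t_e$.

By b), $g=\gamma_0\|\omega\|^2+\gamma_1$, and therefore $2\sqrt{\gamma_0}\,\|\omega\|\le1+g$. With $\beta=\|B\|/(2\sqrt{\gamma_0})$, this gives

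$$\|B\tilde\theta^T\omega\|\le\beta(1+g)p=\beta(p-\dot p). \tag{A2}$$

Let $\rho\in[0;a_{ref})$ and $K$ satisfy $p(t)\le Ke^{-\rho t}$ for $t\geq0$. Since $g\ge\nu$, (A1) allows $K=p(0)$ whenever $\rho\le\nu$. Put $a=(\rho+a_{ref})/2$ and $L=(1+a)/(a-\rho)>1$. Integration by parts yields

$$\begin{aligned}\int_0^te^{a\tau}(p-\dot p)\,d\tau&=p(0)-e^{at}p(t)+(1+a)\int_0^te^{a\tau}p\,d\tau\\&\le K+LK\left(e^{(a-\rho)t}-1\right)\le LKe^{(a-\rho)t}.\end{aligned} \tag{A3}$$

Variation of constants in (1.1), together with (1.2), (A2) and (A3), now gives

$$\|e_{ref}(t)\|\le Me^{-at}\left(\|e_{ref}(0)\|+\beta\int_0^te^{a\tau}(p-\dot p)\,d\tau\right)\le M\big(\|e_{ref}(0)\|+\beta LK\big)e^{-\rho t}. \tag{A4}$$

Taking $K=p(0)$ and using $\|\xi\|\le\|e_{ref}\|+p$, we obtain (2.4) with $C=1+M(1+\beta L)$. ∎

**Proof of Proposition 1.** The largest eigenvalue of the left side of (2.7) is $(1-\gamma_0)\|\omega\|^2$. Hence $\kappa\le(\gamma_0-1)\inf_{t\ge t_e}\|\omega\|^2$, and $\rho_*\le\kappa+\gamma_1\le\nu$.

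Choose a complex vector $v\ne0$ with $A_{ref}v=sv$ and $\operatorname{Re}s=-a_{ref}$. The first equation of (2.6) gives

$$(2a_{ref}-\mu)\,v^*Pv=|q^Tv|^2. \tag{A5}$$

If $q^Tv=0$, then (2.6) gives $A_{ref}^TPv=-(s+\mu)Pv$ and $B^TPv=0$. The nonzero vector $Pv$ is then orthogonal to every $A_{ref}^kB$, which contradicts controllability. So (A5) is positive, and $\rho_*\le\mu/2<a_{ref}$. ∎

**Proof of Proposition 2.** By (A1), $p$ never vanishes and $\liminf_{t\to\infty}\left(-t^{-1}\ln p(t)\right)=\bar\nu$.

If $0\le\rho<\min\{\bar\nu;a_{ref}\}$, then $e^{\rho t}p(t)$ is bounded. So (A4) applies with some finite $K$, and $\|\xi(t)\|=O(e^{-\rho t})$.

If $\rho>\bar\nu$, then $e^{\rho t}p(t)$ is unbounded. Since $\|\xi\|\ge p$, so is $e^{\rho t}\|\xi(t)\|$. ∎

## References

1. Ioannou, P.A. and Sun, J., *Robust Adaptive Control*, Prentice Hall, 1996.
2. Glushchenko, A.I., Lastochkin, K.A., and Petrov, V.A., Exponentially Stable Adaptive Control. Part I. Time-Invariant Plants, *Autom. Remote Control*, 2022, vol. 83, no. 4, pp. 548–578. Formula numbers refer to arXiv:2203.06964.
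3. Glushchenko, A. and Lastochkin, K., Exponentially Convergent Direct Adaptive Pole Placement Control of Plants with Unmatched Uncertainty under FE Condition, *IEEE Control Syst. Lett.*, 2022, vol. 6, pp. 2527–2532.
4. Glushchenko, A. and Lastochkin, K., Exponentially Stable Adaptive Control of MIMO Systems with Unknown Control Matrix, 2022, arXiv:2202.02749.
5. Glushchenko, A. and Lastochkin, K., Exponentially Stable MRAC of MIMO Switched Systems with Matched Uncertainty and Completely Unknown Control Matrix, 2022, arXiv:2208.03972.
6. Aranovskiy, S., Bobtsov, A., Ortega, R., and Pyrkin, A., Performance Enhancement of Parameter Estimators via Dynamic Regressor Extension and Mixing, *IEEE Trans. Autom. Control*, 2017, vol. 62, no. 7, pp. 3546–3550.
7. Krstić, M., Kanellakopoulos, I., and Kokotović, P.V., *Nonlinear and Adaptive Control Design*, Wiley, 1995.
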